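# Exact Rates of Randomly Initialized Gradient Descent beyond the Polyak–Łojasiewicz Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) inequality explains when gradient descent converges linearly. Much less is known about a typical run when the inequality fails, as it often does in over-parameterized models. We determine the possible rates for every subanalytic loss with a locally Lipschitz Hessian. For almost every initialization, a run that converges with a stable step size does so linearly *if and only if* its limit is a local minimizer satisfying the PL inequality. Otherwise the excess loss follows an exact power law, which is never faster than $t^{-3}$, and never faster than $t^{-2}$ at a smooth minimizer. The proof reverses an argument from mean-field generalization theory. Fast convergence keeps a Kullback–Leibler (KL) divergence from the initialization bounded, whereas reaching a degenerate minimizer makes it infinite. As consequences, we obtain the rate $\Theta(t^{-3})$ for over-parameterized ReLU networks with multi-neuron teachers and the rate $\Theta(t^{-2})$ for over-parameterized gradient EM. We also prove lower bounds for deep networks and for infinitely wide networks.

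## 1 Introduction

Gradient descent from a random initialization is the basic training method of machine learning. Its speed is usually analyzed through the PL inequality (Polyak, 1963; Karimi et al., 2016), which yields linear convergence. This inequality often fails when a model has more neurons or components than its target, because several of them come to represent the same feature.

Such redundancy can slow training dramatically. Xu & Du (2023) proved that a ReLU network learning a *single* neuron converges at rate $t^{-3}$ once it has two or more neurons. Related lower bounds hold for symmetric matrix sensing from a small initialization (Xiong et al., 2024) and for a symmetric two-component mixture (Dwivedi et al., 2020). Each proof follows a potential designed for one model. For multi-neuron teachers, and for gradient EM with many components, we know only of upper bounds on the asymptotic rate.

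The failure of the PL inequality does not by itself supply a lower bound. On $z^2+y^4$, every run started on the line $y=0$ converges linearly. When the minimizers form a continuum, uncountably many such exceptional sets have to be controlled together. This leads to the following question:

> *When does randomly initialized gradient descent converge linearly, and how fast can it converge otherwise?*

Our answer starts from an idea of Chen et al. (2024). To prove generalization bounds for mean-field ResNets, they control the growth of the KL divergence from the Gaussian initialization by the training residual. Linear convergence makes the residual integrable, so the divergence stays bounded although training injects no noise. We use the contrapositive: *a run cannot converge quickly to a set that is negligible in the directions that training does not contract.*

We make the following contributions.

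- We give two-sided rates for convergent runs of gradient descent on subanalytic losses. No rate lies strictly between linear convergence and $t^{-3}$, or between linear convergence and $t^{-2}$ at a smooth minimizer.
- We bound the KL divergence of the non-contracting coordinates uniformly in time. It follows that, almost surely, the PL inequality at the limit is necessary and sufficient for linear convergence.
- We find the exact rates for over-parameterized ReLU networks and gradient EM, and lower bounds for deep and infinitely wide networks.

The rates are asymptotic, with constants that may depend on the run. They describe how a convergent run approaches its limit, and do not assert that this limit is a global minimizer.

## 2 Related Work

We review general convergence theory, model-specific slow rates, and KL estimates for deterministic training.

### 2.1 Łojasiewicz analysis of gradient descent

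The Łojasiewicz inequality gives convergence of descent methods and upper bounds on their rates (Absil et al., 2005; Attouch & Bolte, 2009; Attouch et al., 2013). Abbaszadehpeivasti et al. (2023) show that the PL inequality is necessary for a uniform linear rate from *every* starting point. This leaves open whether random runs can be fast without it. For $C^2$ losses, Rebjock & Boumal (2024) show that the inequality holds exactly when the minimizers locally form a manifold tangent to the kernel of the Hessian.

For analytic gradient *flows*, Kurdyka et al. (2000) proved that the excess loss behaves like a rational power of the distance to the limit, and Choi & Hung (2024) classified the resulting rates. Theorem 4.1 adapts the characteristic exponents of Kurdyka et al. to discrete time and to non-analytic losses.

At a single degenerate critical point, the strong stable manifold theorem confines the fast runs to a null set (Shub, 1987). Lee et al. (2019) use center-stable manifolds to exclude all strict saddles. We treat arbitrary continua of critical points with positive semidefinite Hessians, where no unstable direction is available.

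### 2.2 Slow convergence under over-parameterization

Safran et al. (2021) showed that over-parameterization destroys the PL inequality for ReLU networks. For one teacher neuron, Xu & Du (2023) proved an $O(t^{-3})$ bound for gradient descent and a matching lower bound for gradient flow. For several teacher neurons, Zhou et al. (2021) obtained a local $O(1/t)$ bound in a related parameterization. Zhu et al. (2025) obtained $O(t^{-3})$ under conditions on the teacher and the initialization. Power laws for smooth activations appear in the statistical physics analysis of Richert et al. (2022).

Xu et al. (2024) proved an $O(t^{-1/2})$ bound for gradient EM fitting a single Gaussian, and Zhou et al. (2025) treated separated mixtures. Davis et al. (2024) and Wang et al. (2026) exploit quartic growth to obtain nearly linear rates with adaptive long steps. Our lower bounds concern constant steps.

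### 2.3 KL divergence along noiseless training

Chen et al. (2020) bounded the KL divergence from the initialization for noisy training of two-layer networks. Chen et al. (2024) did so for noiseless training of deep ResNets. Clerico et al. (2025) track the density of gradient descent by a change of variables. These works use the estimates for generalization, while we use them for lower bounds on optimization.

## 3 From Single Runs to Their Distribution

This section fixes the setting, identifies the distribution that we track, and states the assumptions.

### 3.1 Problem setting

Let $U\subseteq\mathbb R^p$ be open, and let $L:U\to\mathbb R$ have Hessian $H$. A *run* is a sequence in $U$ satisfying
$$\theta_{t+1}=G(\theta_t):=\theta_t-\eta\nabla L(\theta_t).$$

A critical point $\theta_\star\in U$ is *admissible* if every eigenvalue of $\eta H(\theta_\star)$ is less than $2$ and different from $1$. This is the usual stable range of step sizes, with finitely many values removed.

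For a run converging to $\theta_\star$, write
$$e_t=L(\theta_t)-L(\theta_\star),\qquad r_t=|\theta_t-\theta_\star|,\qquad g_t=\nabla L(\theta_t).$$
The run converges *linearly* if $r_t\le Cq^t$ for some $C$ and some $q<1$. For sequences, $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold for all large $t$, with positive constants independent of $t$.

We call $\theta_\star$ a *PL minimizer* if, for some $C$ and all $\theta$ near $\theta_\star$,
$$0\le L(\theta)-L(\theta_\star)\le C|\nabla L(\theta)|^2 .$$
Let $\mathcal C_n$ be the set of admissible critical points at which $H\succeq0$ and $\dim\ker H=n$. We write $\mathcal H^n$ for $n$-dimensional Hausdorff measure and $\gamma$ for the standard Gaussian measure.

### 3.2 Parameter evolution

Suppose that $\dot\omega_t=v_t(\omega_t)$ and $\omega_0\sim\gamma$. By Liouville's formula, the law $\tau_t$ of $\omega_t$ satisfies
$$\mathrm{KL}(\tau_t\|\gamma)=\mathbb E\left[\frac{|\omega_t|^2-|\omega_0|^2}{2}-\int_0^t\operatorname{div}v_s(\omega_s)\,ds\right].\tag{1}$$
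For one neuron of a mean-field network, both $v_t$ and its divergence are controlled by the residual. This is the mechanism behind the estimate of Chen et al. (2024).

For a whole finite parameter vector, the divergence is $-\operatorname{tr}H$, which generally does not vanish at a minimizer. We therefore freeze the contracting coordinates. Given $\bar\theta\in\mathcal C_n$, let $P$ be the orthogonal projection onto $\ker H(\bar\theta)$, and define
$$\Psi_t(\theta_0)=P\theta_t+(I-P)\theta_0,\qquad t\in\mathbb N\cup\{\infty\}.\tag{2}$$

### 3.3 Assumptions

**Assumption 3.1 (Smoothness).** $L$ is $C^2$ and $H$ is locally Lipschitz.

**Assumption 3.2 (Tameness).** The restriction of $L$ to each closed ball in $U$ is globally subanalytic.

**Remark:** Assumption 3.2 covers all real-analytic and all semialgebraic losses. The ReLU loss of Section 4.3 satisfies both assumptions.

**Assumption 3.3 (Initialization and step size).** The law of $\theta_0$ has a density, and $\det(I-\eta H)\ne0$ almost everywhere on $U$.

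**Remark:** The determinant condition holds if $\eta\|H\|<1$ on $U$. For any loss, it holds for all but countably many $\eta$, since each $\theta$ lies in at most $p$ of the sets $\{\det(I-\eta H)=0\}$ (compare Muşat & Boumal, 2025).

## 4 Main results

We proceed in three steps: a) the possible rates of a single run; b) a KL estimate that decides which rate a random run takes; c) applications to over-parameterized models.

### 4.1 Rates of a single run

Our first result involves no randomness. Its proof is in Appendix C.1.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, let a run converge to an admissible point $\theta_\star$. Either it converges linearly, or there is a rational number $\ell\ge3$ such that
$$e_t\asymp t^{-\ell/(\ell-2)},\qquad r_t\asymp t^{-1/(\ell-2)}.\tag{3}$$
If $\theta_\star$ is a local minimizer and $L$ is $C^4$ near it, then $\ell\ge4$ in (3).

**Remark:** A run that is not linearly convergent therefore has $e_t\gtrsim t^{-3}$, and $e_t\gtrsim t^{-2}$ at a smooth minimizer. The losses $|y|^3$ and $y^4$ attain these bounds.

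### 4.2 KL divergence between the limit and the initialization

We next show that linear convergence keeps the KL divergence of (2) bounded. The proofs for this subsection are in Appendix C.2.

**Lemma 4.2.** Under Assumption 3.1, every $\bar\theta\in\mathcal C_n$ is the center of an open ball $V\subset U$ such that, for each $q\in(0,1)$, there are $\varepsilon,\delta_*>0$ with the following property.

Let $E$ be a Borel set of diameter at most $\delta_*$ with $\gamma(E)>0$. Suppose that every run started in $E$ stays in $V$ and converges to a point of $\mathcal C_n\cap V$, with $r_t\le\varepsilon q^t$ for all $t\ge0$. Then, with $\gamma_E=\gamma(\cdot\mid E)$,
$$\mathrm{KL}\big((\Psi_t)_\#\gamma_E\,\|\,\gamma\big)\le\log\frac1{\gamma(E)}+C_V\qquad\text{for all }t\in\mathbb N\cup\{\infty\},$$
where $C_V$ depends only on $V$ and $p$.

A measure with finite KL divergence gives no mass to null sets. This restricts where a fast run can end.

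**Proposition 4.3.** Under Assumptions 3.1 and 3.3, let $\mathcal N\subseteq\mathcal C_n$ satisfy $\mathcal H^n(\mathcal N)=0$. Then, almost surely, the run does not converge linearly to a point of $\mathcal N$.

For a tame loss, the points of $\mathcal C_n$ that are not PL minimizers form such a set. This gives the main theorem.

**Theorem 4.4 (Dichotomy).** Under Assumptions 3.1–3.3, the following holds almost surely. If the run converges to an admissible point $\theta_\star$, then exactly one of two cases occurs:

1. $\theta_\star$ is a PL minimizer, and the convergence is linear.
2. $\theta_\star$ is not a PL minimizer, and the power law (3) holds.

**Remark:** Smoothness cannot replace tameness. Let $\varphi\ge0$ be smooth and vanish exactly on a Cantor set of positive length. On $z^2+\varphi(y)$, a set of runs of positive measure converges linearly. The minimizers do not form a manifold, so none is a PL minimizer (Rebjock & Boumal, 2024).

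### 4.3 Rates for over-parameterized models

Assumption 3.3 is in force in Theorems 4.5–4.7. The proofs for this subsection are in Appendices C.3–C.5.

We begin with ReLU networks. Let $d\ge2$, let $v_1,\dots,v_k\in\mathbb R^d$ be nonzero, and set
$$L(w_1,\dots,w_m)=\frac12\,\mathbb E_{x\sim N(0,I_d)}\Big(\sum_{i=1}^m[w_i\cdot x]_+-\sum_{j=1}^k[v_j\cdot x]_+\Big)^2$$
on $U=\{w_i\ne0\text{ for all }i\}$.

**Theorem 4.5 (ReLU networks).** Suppose that $m>2k$, or that $m>k$ and the $v_j$ lie in an open half-space bounded by a hyperplane through the origin. Almost surely, if the run converges to an admissible global minimizer in $U$, then
$$L(\theta_t)\asymp t^{-3},\qquad r_t\asymp t^{-1}.$$

**Remark:** Linearly independent teachers satisfy the half-space condition, so one extra neuron suffices for them. We require neither orthogonality nor a small initialization. By the local convergence theorem of Attouch et al. (2013), an open set of initial points converges to minimizers of this kind whenever one exists. Limits with a zero neuron are not covered.

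Next, fix positive weights $\pi_1,\dots,\pi_m$ summing to one, and let $p_\theta=\sum_i\pi_iN(\mu_i,I_d)$ with $\theta=(\mu_1,\dots,\mu_m)$. Population gradient EM is gradient descent on $L(\theta)=\mathrm{KL}(p_\star\|p_\theta)$.

**Theorem 4.6 (Gradient EM).** Let $p_\star$ be a mixture of $k<m$ Gaussians with covariance $I_d$. Almost surely, if the run converges to an admissible point with $L=0$, then
$$L(\theta_t)\asymp t^{-2},\qquad r_t\asymp t^{-1/2}.$$

**Remark:** For $k=1$ and sufficiently small steps, Xu et al. (2024) prove global convergence with $L(\theta_t)=O(t^{-1/2})$. Theorem 4.6 identifies the true order. It needs no separation between the components of $p_\star$.

Proposition 4.3 also applies when the set of minimizers is unknown. Consider
$$f_\theta(x)=\sum_{i=1}^m a_i\,\sigma\big(w_i\cdot Z(x;\vartheta)\big),\qquad\theta=(a,w,\vartheta),$$
where $\sigma$ and $Z$ are real-analytic. For example, $Z$ may be a tanh ResNet of any finite depth. Let $L=\frac12\mathbb E(f_\theta(x)-y)^2$, where $(x,y)$ has compact support.

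**Theorem 4.7 (Deep networks).** Almost surely, if the run converges to an admissible point with $L=0$, $w_1=w_2$ and $a_1+a_2\ne0$, then $L(\theta_t)\gtrsim t^{-2}$.

At infinite width, no hypothesis on the limit is needed. Let $d\ge2$, $x\sim N(0,I_d)$, $\beta>0$, and
$$f_\tau(x)=\beta\int a\tanh(w\cdot x+b)\,d\tau(a,w,b),\qquad y(x)=\sum_{j=1}^kc_j\tanh(v_j\cdot x+b_j).$$
Here $k\ge1$, the $c_j$ are nonzero, and the $v_j$ are nonzero and pairwise non-collinear.

**Theorem 4.8 (Infinite width).** Let $\tau_t$ be the Wasserstein gradient flow of $L(\tau)=\frac12\mathbb E(f_\tau-y)^2$, started at $\gamma$. Then
$$\int_0^\infty\sqrt{L(\tau_t)}\,dt=\infty .$$
In particular, $L(\tau_t)$ is not $O(t^{-2-\epsilon})$ for any $\epsilon>0$.

**Remark:** On a finite sample, a large scale $\beta$ gives linear convergence (Chen et al., 2024). On this population loss, no value of $\beta$ does.

## 5 Conclusion

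For tame losses and almost every initialization, gradient descent converges linearly exactly when its limit is a PL minimizer. All other convergent runs with admissible limits follow a power law. The slow-down previously established one model at a time thus has a common cause: a linearly convergent run cannot concentrate the initial distribution along the kernel of the Hessian. Explicit constants, stochastic gradients, and limits at which the loss is not differentiable remain open.

## A Overview of Appendix

- **Appendix B** collects estimates for tame functions (B.1) and for convergent runs (B.2).
- **Appendix C** proves the rate theorem (C.1), the KL estimate and the dichotomy (C.2), and the applications (C.3–C.5).

## B Useful Estimations

### B.1 Useful lemmas

We abbreviate "globally subanalytic" to *definable* and use the following standard facts (van den Dries & Miller, 1996).

- Definability is preserved by Boolean operations, projections, composition and differentiation.
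- Definable choice, curve selection and $C^1$ cell decomposition hold. In particular, a definable set with empty interior is Lebesgue-null.
- A definable function of one variable has a convergent Puiseux expansion at $0^+$.

**Lemma B.1.** Let $L$ be $C^2$ and definable near $0$, with $L(0)=0$ and $\nabla L(0)=0$. The following hold for all sufficiently small $\theta$ with $L(\theta)>0$.

(a) $|\nabla L(\theta)|\ge cL(\theta)^{1-1/N}$, for some constants $c>0$ and $N\ge2$.

(b) $|\theta||\nabla L(\theta)|\ge L(\theta)$.

(c) For each $K>0$, there are a finite set $\mathcal E\subset\mathbb Q\cap[2,\infty)$ and a constant $C_0$ such that, in a neighborhood depending on $K$,
$$|\theta||\nabla L(\theta)|\le KL(\theta)\quad\Longrightarrow\quad\big|\log L(\theta)-\ell\log|\theta|\big|\le C_0\ \text{ for some }\ell\in\mathcal E .$$

*Proof.* Part (a) is the Łojasiewicz inequality for subanalytic functions (Bolte et al., 2007).

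Part (b) is a form of the Bochnak–Łojasiewicz inequality. If it fails arbitrarily close to $0$, curve selection gives a definable curve $\zeta(r)$, with $|\zeta(r)|=r$, along which it fails. By Puiseux expansion, $|\zeta'(r)|\to1$ and $L(\zeta(r))\sim ar^\ell$ with $a>0$. Since $L=O(|\theta|^2)$, we have $\ell\ge2$. Differentiating the expansion gives $r|\nabla L|\ge(\ell-o(1))L$ along the curve, a contradiction.

For (c), let $W$ be the set of small $\theta$ with $L>0$ and $|\theta||\nabla L|\le KL$. Put
$$S=\{(|\theta|,L(\theta)):\theta\in W\}.$$
Choose a definable map $\zeta:S\to W$ with $|\zeta(r,v)|=r$ and $L(\zeta(r,v))=v$. By cell decomposition, the part of $S$ over some interval $0<r<r_0$ is a finite union of graphs $v=b(r)$ and bands $a(r)<v<b(r)$. We may arrange that, on each band, $\zeta$ is $C^1$ and every $\partial_v\zeta_i$ has constant sign.

Fix $r$ and a band. Each coordinate of $v\mapsto\zeta(r,v)$ is monotone with values in $[-r,r]$, so this curve has length at most $2pr$. Differentiating $L(\zeta(r,v))=v$ gives
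$$1\le|\nabla L|\,|\partial_v\zeta|\le\frac{Kv}{r}|\partial_v\zeta| .$$
Hence $\log v$ varies by at most $2pK$ across the band. On every cell we therefore have $e^{-2pK}b(r)\le v\le b(r)$. Finally, $b(r)\sim cr^\ell$ for some $c>0$ and rational $\ell$, and $\ell\ge2$ because $b(r)=O(r^2)$. ∎

### B.2 Prior estimation of a run

**Lemma B.2.** Under Assumption 3.1, let a run converge to an admissible point, with $g_t\ne0$ for all $t$. Then $e_t>0$ for large $t$, and
$$e_t-e_{t+1}\asymp|g_t|^2,\qquad e_{t+1}\asymp e_t,\qquad r_{t+1}\asymp r_t.\tag{4}$$
Moreover, for every $\nu>0$,
$$|g_t|^2\gtrsim e_t^{1+\nu}\quad\Longrightarrow\quad e_t\lesssim t^{-1/\nu}.\tag{5}$$

*Proof.* Write $H_\star=H(\theta_\star)$. Taylor's formula gives
$$e_t-e_{t+1}=\eta\,g_t^\top\big(I-\tfrac\eta2H_\star+o(1)\big)g_t .$$
The matrix $I-\frac\eta2H_\star$ is positive definite. This proves the first relation and shows that $e_t$ eventually decreases strictly to zero. Similarly,
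$$g_{t+1}=(I-\eta H_\star+o(1))g_t,\qquad\theta_{t+1}-\theta_\star=(I-\eta H_\star+o(1))(\theta_t-\theta_\star).$$
Since $I-\eta H_\star$ is invertible, $|g_{t+1}|\asymp|g_t|$ and $r_{t+1}\asymp r_t$. Thus
$$e_{t+1}\ge e_{t+1}-e_{t+2}\gtrsim e_t-e_{t+1},$$
which gives $e_{t+1}\asymp e_t$.

For (5), convexity gives $e_{t+1}^{-\nu}-e_t^{-\nu}\ge\nu e_t^{-1-\nu}(e_t-e_{t+1})\gtrsim1$. Sum over $t$. ∎

## C Main Results

### C.1 Rates of a single run

*Proof of Theorem 4.1.* Normalize so that $\theta_\star=0$ and $L(0)=0$. If some $g_t$ vanishes, the run is eventually constant. Otherwise Lemma B.2 applies. We use tameness only through the conclusions of Lemma B.1, and we need part (b) only up to a constant factor.

**Step 1: a first comparison of loss and distance.** By concavity, (4) and Lemma B.1(a),
$$e_t^{1/N}-e_{t+1}^{1/N}\gtrsim e_t^{1/N-1}|g_t|^2\gtrsim|g_t| .$$
Since $r_t\le\eta\sum_{s\ge t}|g_s|$, summation gives
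$$e_t\gtrsim r_t^N.\tag{6}$$

**Step 2: the run selects one exponent.** Put
$$\kappa_t=\frac{r_t|g_t|}{e_t},\qquad u_t(\lambda)=\log e_t-\lambda\log r_t .$$
By (4) and $|r_{t+1}-r_t|\le\eta|g_t|$,
$$\log e_t-\log e_{t+1}\gtrsim\frac{|g_t|^2}{e_t}=\kappa_t\frac{|g_t|}{r_t}\gtrsim\kappa_t\,|\log r_{t+1}-\log r_t| .$$
We can therefore fix $K$ and $J$ such that, for all large $t$ and all $\lambda\in[0,N+1]$,
$$|u_{t+1}(\lambda)-u_t(\lambda)|\le J,\qquad\text{and}\qquad u_{t+1}(\lambda)\le u_t(\lambda)\ \text{ if }\kappa_t>K.\tag{7}$$

Call $t$ *marked* if $\kappa_t\le K$. There are infinitely many marked times. Otherwise $u_t(N+1)$ would be bounded above, contradicting (6).

At each large marked time, Lemma B.1(c) provides $\ell(t)\in\mathcal E$ with $|u_t(\ell(t))|\le C_0$. By (6), eventually $\ell(t)\le N$. For consecutive large marked times $t<t'$, (7) gives
$$u_{t'}(\ell(t))\le u_s(\ell(t))\le C_0+J\qquad(t<s\le t').\tag{8}$$
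On the other hand,
$$u_{t'}(\ell(t))\ge-C_0+\big(\ell(t)-\ell(t')\big)\log(1/r_{t'}).$$
Since $\mathcal E$ is finite and $r_{t'}\to0$, we eventually have $\ell(t')\ge\ell(t)$. The exponents at marked times are therefore eventually equal to a single value $\ell$. Now (8) bounds $u_s(\ell)$ from both sides for every large $s$. That is,
$$e_t\asymp r_t^\ell.\tag{9}$$

**Step 3: the rate.** Lemma B.1(b) and (9) give $|g_t|\gtrsim e_t^{1-1/\ell}$. If $\ell=2$, then $e_t$ decays geometrically by (4), and so does $r_t$ by (9).

Suppose that $\ell>2$. Applying (5) with $\nu=1-2/\ell$ gives the upper bounds in (3). For the lower bounds, let $s<t$ be the last time before $t$ at which $r_s\ge2r_t$. This time exists for large $t$ and tends to infinity with $t$. By (4), $r_s\lesssim r_{s+1}<2r_t$. The Cauchy–Schwarz inequality now gives
$$r_t\le r_s-r_t\le\eta\sum_{j=s}^{t-1}|g_j|\lesssim\sqrt{t\,e_s}\lesssim\sqrt{t\,r_t^\ell}.$$
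Thus $r_t\gtrsim t^{-1/(\ell-2)}$, and (9) completes the proof of (3).

**Step 4: the gap.** Suppose again that $\ell>2$. Write $\theta_t=y_t+z_t$, with $y_t\in\ker H(0)$ and $z_t\perp\ker H(0)$. At marked times, $|g_t|\lesssim r_t^{\ell-1}$. Since $g_t=H(0)z_t+O(r_t^2)$, at these times
$$|z_t|\lesssim r_t^{\ell-1}+r_t^2,\qquad r_t^\ell\lesssim e_t\lesssim|z_t|^2+r_t^3\lesssim r_t^{2\ell-2}+r_t^3 .$$
As $2\ell-2>\ell$, this forces $\ell\ge3$. In turn, $|z_t|\lesssim r_t^2$ at marked times.

If $0$ is a local minimizer and $L$ is $C^4$, the cubic Taylor term vanishes on $\ker H(0)$. Its value at $\theta_t$ is therefore $O(r_t^2|z_t|)$. Hence $e_t\lesssim r_t^4$ at marked times, and $\ell\ge4$. ∎

### C.2 Estimation of KL divergence

*Proof of Lemma 4.2.* For $\theta\in\mathcal C_n$, let $P_\theta$ be the orthogonal projection onto $\ker H(\theta)$. The rank of $H$ is constant on $\mathcal C_n$, so $P_\theta$ is continuous there. Choose $V$ so that $H$ is $\rho$-Lipschitz on $V$ and $\|P_\theta-P\|\le1/12$ on $\mathcal C_n\cap V$.

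Put $T(\delta)=\lceil\log\delta/\log q\rceil$. Choose $\varepsilon\le1/32$ and $\delta_*<1$ such that
$$2\eta\rho\Big(\frac{\varepsilon}{1-q}+2\delta\,T(\delta)\Big)\le\frac18\qquad(0<\delta\le\delta_*).\tag{10}$$

Take two runs started at distinct points $\theta_0,\theta_0'\in E$. Write $\Delta_t=\theta'_t-\theta_t$, $\delta=|\Delta_0|$ and $T=T(\delta)$. Let $\theta_\infty$ be the limit of the first run, and set $A=I-\eta H(\theta_\infty)$ and $Q=P_{\theta_\infty}$. Then $\|A\|\le1$, $QA=Q$, and
$$\Delta_{t+1}=A\Delta_t+\xi_t,\qquad|\xi_t|\le\eta\rho\,(\varepsilon q^t+|\Delta_t|)\,|\Delta_t| .$$

We claim that, for $t\le T$,
$$\sum_{s<t}|\xi_s|\le\frac\delta8,\qquad|\Delta_t|\le\frac{9\delta}8,\qquad|Q(\Delta_t-\Delta_0)|\le\frac\delta8 .$$
Indeed, if $|\Delta_s|\le2\delta$ for $s<t$, then (10) gives the first bound, and the other two follow from it. The claim follows by induction.

For $T\le t\le\infty$, linear convergence of both runs gives $|\Delta_t-\Delta_T|\le4\varepsilon q^T\le\delta/8$. Thus, for all $t\le\infty$, we have $|Q(\Delta_t-\Delta_0)|\le\delta/4$ and $|\Delta_t-\Delta_0|\le3\delta$. Since $\|P-Q\|\le1/12$, it follows that $|P(\Delta_t-\Delta_0)|\le\delta/2$. Therefore
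$$|\Psi_t(\theta_0')-\Psi_t(\theta_0)|=|\Delta_0+P(\Delta_t-\Delta_0)|\ge\frac\delta2 .$$

So $\Psi_t$ is injective on $E$, with a $2$-Lipschitz inverse. This inverse increases Lebesgue measure by at most a factor $2^p$. Also, $|\Psi_t|\le R:=2\sup_V|\theta|$ on $E$. For every Borel set $B$, we obtain
$$\gamma_E(\Psi_t\in B)\le\frac{2^pe^{R^2/2}}{\gamma(E)}\,\gamma(B).$$
This density bound gives the lemma with $C_V=p\log2+R^2/2$. ∎

*Proof of Proposition 4.3.* By Assumption 3.3, $G$ is a local diffeomorphism on an open set of full measure. Hence preimages of null sets under $G$, and under its iterates, are null.

Cover $\mathcal C_n$ by countably many balls from Lemma 4.2. Fix one such ball $V$ and a rational $q\in(0,1)$. Consider the Borel set of points whose runs stay in $V$ and converge to a point of $\mathcal C_n\cap V$ with $r_t\le\varepsilon q^t$ for all $t$. Split it into finitely many Borel pieces $E$ of diameter at most $\delta_*$.

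The set $P\mathcal N$ is null in the $n$-dimensional range of $P$. Thus $\{\theta:P\theta\in P\mathcal N\}$ is $\gamma$-null. If $\gamma(E)>0$, Lemma 4.2 shows that $(\Psi_\infty)_\#\gamma_E$ gives this set no mass. Since $P\Psi_\infty(\theta_0)=P\theta_\infty$, almost no point of $E$ has its limit in $\mathcal N$. The same is trivially true if $\gamma(E)=0$.

Every run converging linearly to a point of $\mathcal N$ enters one of these countably many null sets after finitely many steps. Taking preimages finishes the proof. ∎

The next lemma locates the degenerate points.

**Lemma C.1.** Under Assumption 3.1, the critical points near $\bar\theta\in\mathcal C_n$ lie in an $n$-dimensional $C^1$ manifold $M$ whose tangent space at $\bar\theta$ is $\ker H(\bar\theta)$. If Assumption 3.2 also holds, the points of $\mathcal C_n$ that are not PL minimizers form an $\mathcal H^n$-null set.

*Proof.* For $n=0$, the point $\bar\theta$ is a nondegenerate minimizer and both claims are immediate. Let $n\ge1$, and set $M=\{(I-P)\nabla L=0\}$. By the implicit function theorem, within a small product of balls around $\bar\theta$, the set $M$ is a $C^1$ graph over the range of $P$. It has the stated tangent space and contains every critical point in that neighborhood.

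Let $Y$ be the image of these critical points under $P$. The set $Y\setminus\operatorname{int}Y$ is definable with empty interior, so the part of $M$ above it is $\mathcal H^n$-null. It remains to show that each $\theta\in\mathcal C_n$ above $\operatorname{int}Y$ is a PL minimizer.

Near such a point, all of $M$ is critical. Hence $L$ is locally constant on $M$, and $T_\theta M\subseteq\ker H(\theta)$. Both spaces have dimension $n$, so $H(\theta)$ is positive definite on the normal space.

For $\theta'$ near $\theta$, let $\theta''$ be a nearest point of $M$, and put $\xi=\theta'-\theta''$. This vector is normal to $M$ at $\theta''$. By continuity, $\xi^\top H\xi\ge c|\xi|^2$ along the segment from $\theta''$ to $\theta'$. Consequently,
$$0\le L(\theta')-L(\theta)\le C|\xi|^2,\qquad|\nabla L(\theta')|\ge c|\xi| ,$$
so $\theta$ is a PL minimizer. Countably many such neighborhoods cover $\mathcal C_n$. ∎

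*Proof of Theorem 4.4.* We first exclude strict saddles, as in Lee et al. (2019). We include the standard cone argument because our assumptions are local.

Let $\bar\theta$ be admissible, with a negative Hessian eigenvalue. Let $\Pi$ project onto the eigenspaces of $I-\eta H(\bar\theta)$ with eigenvalues greater than $1$, and let $1+\lambda$ be the least of these eigenvalues. The remaining eigenvalues lie in $(-1,1]$. Choose a ball around $\bar\theta$ on which $\eta\|H-H(\bar\theta)\|\le\lambda/8$.

For two runs that stay in this ball, with difference $\Delta_t$, put $a_t=|\Pi\Delta_t|$ and $b_t=|(I-\Pi)\Delta_t|$. If $a_t>b_t$, then
$$a_{t+1}-b_{t+1}\ge(1+\lambda)a_t-b_t-\tfrac\lambda4(a_t+b_t)\ge(1+\tfrac\lambda2)(a_t-b_t).$$
Boundedness therefore forces $a_0\le b_0$. The starting points of such runs lie in a Lipschitz graph of positive codimension, which is null. A countable cover and preimages under the iterates of $G$ show that, almost surely, an admissible limit belongs to some $\mathcal C_n$.

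If the limit is a PL minimizer, either the run is eventually constant or (4) makes $e_t$ decay geometrically. By Theorem 4.1, the convergence is linear. If the limit is not a PL minimizer, Lemma C.1 and Proposition 4.3 almost surely exclude linear convergence, and Theorem 4.1 gives (3). ∎

### C.3 ReLU networks

*Proof of Theorem 4.5.* Norms and inner products of functions are taken in Gaussian $L^2$.

**Regularity.** For nonzero $u,v$ at angle $\alpha$, the formula of Cho & Saul (2009) reads
$$\mathcal K(u,v):=\mathbb E[u\cdot x]_+[v\cdot x]_+=\frac{u\cdot v}2+\frac{|u||v|}{2\pi}(\sin\alpha-\alpha\cos\alpha).$$
This function is definable, and it is analytic for $0<\alpha<\pi$. Near $\alpha=0$, the last factor equals $s^3\psi(s^2)$, where $s=\big|u/|u|-v/|v|\big|$ and $\psi$ is analytic. The map $z\mapsto|z|^3$ has a Lipschitz Hessian. The case $\alpha=\pi$ reduces to $\alpha=0$ through $\mathcal K(u,v)=\mathcal K(u,-v)+u\cdot v/2$. Since $L$ is a linear combination of such kernels, Assumptions 3.1 and 3.2 hold on $U$.

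**Two neurons share a direction.** Let $\theta_\star=(w_i^\star)\in U$ be a global minimizer. Its loss is zero, so student and teacher agree everywhere. The student is a sum of convex functions, so it is nondifferentiable on each hyperplane $(w_i^\star)^\perp$. Each such hyperplane must therefore be one of the $v_j^\perp$, and the student neurons point in at most $2k$ directions.

Under the half-space condition, there is an $x$ with $v_j\cdot x<0$ for all $j$. The teacher vanishes there, which excludes the directions $-v_j$ and leaves at most $k$ directions. In either case, we may assume that $w_1^\star$ and $w_2^\star$ point in the same direction.

**Growth of the loss.** We use a residual decomposition of the kind introduced by Zhou et al. (2021). For $\theta$ near $\theta_\star$, let $z_i$ be the component of $w_i$ orthogonal to $w_i^\star$, and put $D=\max_i|z_i|$. Write $\chi_i=\mathbf 1\{w_i\cdot x>0\}$ and $\chi_i^\star=\mathbf 1\{w_i^\star\cdot x>0\}$. The residual is $F=F_1+F_2$, where
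$$F_1=\sum_i\chi_i^\star\,(w_i-w_i^\star)\cdot x,\qquad F_2=\sum_i(\chi_i-\chi_i^\star)\,w_i\cdot x .$$
The function $F_1$ ranges over a fixed finite-dimensional space. By equivalence of norms, $|F_1(x)|\le C\|F_1\||x|$ almost everywhere.

The $i$-th summand of $F_2$ is nonnegative. It is supported on the double wedge $\{\chi_i\ne\chi_i^\star\}$, whose angle $\alpha_i$ is comparable to $|z_i|$. On this wedge it is at most $C\alpha_i|x|$, and its squared norm is $\frac2\pi|w_i|^2\int_0^{\alpha_i}\sin^2\phi\,d\phi$. Hence
$$cD^3\le\|F_2\|^2\le CD^3,\qquad|\langle F_1,F_2\rangle|\le C\|F_1\|D^2 .$$
Since $\|F_1\|D^2\le\sqrt D\,(\|F_1\|^2+D^3)$, near $\theta_\star$ we obtain
$$c(\|F_1\|^2+D^3)\le L\le C(\|F_1\|^2+D^3).\tag{11}$$

**Lower bound.** Take a unit vector $u\perp w_1^\star$, and let $\xi=(u,-u,0,\dots,0)$. Along $\theta_\star+s\xi$ we have $F_1=0$, so $L$ is comparable to $|s|^3$. Thus $\xi^\top H(\theta_\star)\xi=0$, and $H(\theta_\star)\xi=0$ by positive semidefiniteness. It follows that $|\nabla L|^2=O(s^4)=o(L)$ along this line. So $\theta_\star$ is not a PL minimizer, and Theorem 4.4 gives (3) with $\ell\ge3$, almost surely.

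**Upper bound.** The map $\theta-\theta_\star\mapsto(F_1,z_1,\dots,z_m)$ is linear. Let $\bar\theta=(\bar w_i)$ be the orthogonal projection of $\theta$ onto the affine space where it vanishes. By (11),
$$|\theta-\bar\theta|\le C(\|F_1\|+D)\le CL(\theta)^{1/3},\qquad L(\bar\theta)=0 .$$
Each $\bar w_i$ is a positive multiple of $w_i^\star$, so the teacher equals $\sum_i\chi_i^\star\,\bar w_i\cdot x$. Therefore
$$\nabla L(\theta)\cdot(\theta-\bar\theta)=\Big\langle F,\sum_i\chi_i(w_i-\bar w_i)\cdot x\Big\rangle=2L+\langle F,F_3\rangle,$$
where $F_3=\sum_i(\chi_i^\star-\chi_i)\,\bar w_i\cdot x\ge0$.

We have $\langle F_2,F_3\rangle\ge0$. The wedge estimate also gives $|\langle F_1,F_3\rangle|\le C\|F_1\|D^2\le L$ near $\theta_\star$. Hence $|\nabla L|\,|\theta-\bar\theta|\ge L$, and so $|\nabla L|\ge cL^{2/3}$. By (5) with $\nu=1/3$, $e_t\lesssim t^{-3}$. Thus $\ell=3$. ∎

### C.4 Gradient EM and deep networks

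*Proof of Theorem 4.6.* The loss is smooth, since all parameter derivatives of $\log p_\theta(x)$ grow at most polynomially in $x$, locally uniformly in $\theta$. It need not be analytic where means coincide, so we verify the conclusions of Lemma B.1 separately.

Let $L(\theta_\star)=0$. Group the indices into clusters $I_j$ according to the distinct values $c_j$ of the means $\mu_i^\star$. Gaussian densities with distinct centers are linearly independent, so there are at most $k<m$ clusters.

We use the second-order identifiability argument of J. Chen (1995). Write $\mu_i=\mu_i^\star+\delta_i$, and let $\phi_j$ be the density of $N(c_j,I_d)$. In $L^1(\mathbb R^d)$,
$$p_\theta-p_\star=\sum_j\Big[-\Big(\sum_{i\in I_j}\pi_i\delta_i\Big)\cdot\nabla\phi_j+\frac12\Big\langle\sum_{i\in I_j}\pi_i\delta_i\delta_i^\top,\nabla^2\phi_j\Big\rangle\Big]+O(|\delta|^3).$$
The distinct first and second partial derivatives of the $\phi_j$ are linearly independent, as their Fourier transforms show. The traces of the coefficient matrices sum to $\sum_i\pi_i|\delta_i|^2$. Thus $\|p_\theta-p_\star\|_1\ge c|\delta|^2$ for small $\delta$, and Pinsker's inequality gives
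$$L(\theta)\ge c|\delta|^4.\tag{12}$$

The zeros of $L$ are therefore isolated, hence countable. At each zero, the Hessian is the Fisher information. It annihilates every $\delta$ with $\sum_{i\in I_j}\pi_i\delta_i=0$ for all $j$. Some cluster has at least two members, so the kernel has dimension $n\ge1$. Countable sets are $\mathcal H^n$-null, and Proposition 4.3 almost surely excludes linear convergence.

Let $T$ be the fourth-order Taylor polynomial of $L$ at $\theta_\star$. Then
$$L-T=O(|\delta|^5),\qquad\nabla L-\nabla T=O(|\delta|^4).$$
By (12), $T/L\to1$ as $\delta\to0$. Lemma B.1(b), applied to $T$, gives $|\nabla T|\ge c|\delta|^3$, so also $|\nabla L|/|\nabla T|\to1$. All three conclusions of Lemma B.1 therefore pass from $T$ to $L$, up to constants.

The proof of Theorem 4.1 now gives (3) with $\ell\ge4$. Comparing (9) with (12) gives $\ell\le4$. ∎

*Proof of Theorem 4.7.* The loss is analytic, because the network is analytic and the data have compact support. Let $\mathcal N$ be the set of limits described in the theorem, and take $\bar\theta\in\mathcal N\cap\mathcal C_n$. Since the residual vanishes, $H(\bar\theta)=\mathbb E[\nabla_\theta f\,\nabla_\theta f^\top]$.

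Fix a unit vector $u$. Let $\xi$ move $w_1$ by $a_2u$ and $w_2$ by $-a_1u$, leaving the other parameters fixed. Since $w_1=w_2$, the derivative of $f$ along $\xi$ is zero. Hence $\xi\in\ker H(\bar\theta)=T_{\bar\theta}M$, where $M$ is the manifold from Lemma C.1.

The linear function $h(\theta)=u\cdot(w_1-w_2)$ has derivative $a_1+a_2\ne0$ along $\xi$. Near $\bar\theta$, the set $M\cap\{h=0\}$ is therefore an $(n-1)$-dimensional manifold, and it contains $\mathcal N$. So $\mathcal H^n(\mathcal N\cap\mathcal C_n)=0$ for every $n$. Proposition 4.3 and Theorem 4.1 give the result. ∎

### C.5 Infinite width

*Proof of Theorem 4.8.* Let $R_t=f_{\tau_t}-y$ and $S_t=\beta\int_0^t\|R_s\|\,ds$, where $\|R_t\|=\sqrt{2L(\tau_t)}$. The flow transports $\omega=(a,w,b)$ along
$$v_t(\omega)=-\beta\,\nabla_\omega\mathbb E\big[R_t(x)\,a\tanh(w\cdot x+b)\big].$$
The function $\tanh$ and its first two derivatives are bounded by one. Also, $(x,1)$ has second-moment matrix $I$, and $\mathbb E(|x|^2+1)^2\le(d+2)^2$. The Cauchy–Schwarz inequality gives
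$$|\dot a|\le\beta\|R_t\|,\qquad|(\dot w,\dot b)|\le\beta|a|\,\|R_t\|,\qquad|\operatorname{div}v_t|\le(d+2)\beta|a|\,\|R_t\| .$$
Thus $|a_t|\le|a_0|+S_t$, and the path of $\omega$ up to time $t$ has length at most $S_t(1+|a_0|+S_t)$. Substituting in (1),
$$\mathrm{KL}(\tau_t\|\gamma)\le C_d\,(S_t+S_t^4).\tag{13}$$

Suppose that $S_\infty<\infty$. Every particle then converges, so $\tau_t$ converges weakly to some $\tau_\infty$. By (13) and lower semicontinuity, $\mathrm{KL}(\tau_\infty\|\gamma)<\infty$. In particular, $\tau_\infty$ has a density.

Dominated convergence gives $f_{\tau_t}\to f_{\tau_\infty}$ pointwise. Since $\liminf_t\|R_t\|=0$, Fatou's lemma and continuity give $f_{\tau_\infty}=y$ on all of $\mathbb R^d$. Take $x=\lambda u$ with $|u|=1$, and let $\lambda\to\infty$. For every $u$ not orthogonal to any $v_j$,
$$\beta\int a\operatorname{sign}(w\cdot u)\,d\tau_\infty=\sum_{j=1}^kc_j\operatorname{sign}(v_j\cdot u).$$

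The left side is continuous on the unit sphere, because $|a|$ is integrable and hyperplanes have no mass. By non-collinearity, some unit vector is orthogonal to $v_1$ and to no other $v_j$. The right side jumps by $2c_1\ne0$ there. This contradiction proves that $S_\infty=\infty$. ∎
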